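# Matrix-Free Linear Solvers Governed by a Hierarchical Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a Krylov method is governed by the condition number of the matrix, and the cost of a hierarchical direct solver by the rank needed for an accurate approximation. We give a matrix-free solver governed by a quantity that combines the two. Let $\kappa_k(A)$ be $\|A\|$ times the spectral-norm distance from $A^{-1}$ to the $\mathcal H^2$ matrices of rank $k$, with strong or weak admissibility. Let $A$ be any nonsingular $N\times N$ matrix with condition number $\exp(N^{o(1)})$. Our algorithm builds a solver from $k(1+\kappa_k)N^{o(1)}$ products with $A$ and $A^\top$. Each halving of the residual then takes $(1+\kappa_k)N^{o(1)}$ products. For positive definite matrices, $\sqrt{\kappa_k}$ replaces $\kappa_k$. The approximant of the inverse is unknown and need not be accurate, and nothing is assumed about pivots or Schur complements. The trade-off between $k$ and $\kappa_k$ is optimal up to the factor $N^{o(1)}$. We also show that the existence of a good hierarchical preconditioner is not enough: some matrices have an almost perfect nearest-neighbor preconditioner on a planar grid and still require $\Omega(\sqrt N/\log N)$ products.

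## 1 Introduction

Large dense linear systems are often available only through matrix–vector products, or *matvecs*, with $A$ and $A^\top$. Krylov methods need nothing more, but their cost grows with the condition number. Hierarchical direct solvers [14] avoid this growth by approximating off-diagonal blocks with low-rank matrices and then eliminating variables.

In practice the two are combined: a loosely compressed factorization preconditions a Krylov method. Guarantees are scarce in this regime. Do and Chen [11] compress and factorize a matrix in Hierarchically Semi-Separable (HSS) form from matvecs, with ranks chosen from a tolerance. They find that the tolerance does not determine the residual of a solve, because elimination can amplify errors from level to level. They leave end-to-end accuracy control as their main open problem. Behind it lies a basic question: how much does *approximate* hierarchical structure reduce the cost of solving a black-box system?

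We answer this question for structure in the inverse. Let $\mathcal H_k$ be the set of $\mathcal H^2$ matrices of rank $k$ on a given cluster tree (Definition 2.2). Define the *hierarchical condition number*
$$
\kappa_k(A)=\|A\|\,\min_{H\in\mathcal H_k}\|A^{-1}-H\|. \tag{1.1}
$$
Taking $H=0$ shows that $\kappa_k(A)$ is at most the usual condition number. Taking $H$ of rank $k$ shows that it ignores the $k$ smallest singular values of $A$. A hierarchical $H$ can absorb a number of small singular values proportional to $N$.

We prove that $\kappa_k$ can replace the condition number in the classical Krylov bounds, at a subpolynomial overhead and without knowledge of $H$.

### 1.1 Existing Work

Table 1 summarizes the closest methods. Throughout, $\beta=1$ for general matrices and $\beta=1/2$ for symmetric positive definite (SPD) matrices.

**Table 1.** Matrix-free methods. Here $\kappa$ is the condition number.

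| Method | Structure used | Matvecs | Guarantee |
|---|---|---|---|
| Krylov | none | $O(\kappa^\beta)$ per halving | residual |
| [11, 21] | $A$ and its pivot blocks | $O(k)$ | no global bound for inexact structure |
| [1, 20] | the matrix being queried | $O(k\log N)$ | Frobenius error, no solver |
| [5] | $A^{-1}$ near a known linear space | depends on the space | deteriorates with $\kappa$ |
| This work | $A^{-1}$, at any distance from $\mathcal H_k$ | $k(1+\kappa_k)^\beta N^{o(1)}$ | residual |

**Compression and factorization.** Levitt and Martinsson [19] introduced block nullification for matrix-free HSS compression. Yesypenko and Martinsson [21] and Do and Chen [11] combine it with elimination. Amsel et al. [1] prove quasi-optimality in the Frobenius norm when each level uses fresh samples, and Yesypenko [20] extends this to strong admissibility. To compress $A^{-1}$, these methods would need products with $A^{-1}$.

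**Approximate inverses.** Inverses of elliptic finite element matrices have accurate hierarchical approximants [2, 13], but these are existence results. Truncated Newton iterations converge to a structured inverse from a sufficiently good initial guess [15]. Chiu and Demanet [5] observe that a pair $(w,Aw)$, read backwards, is a sample of $A^{-1}$. They use it to fit the inverse in a known linear space. We use the same observation.

**Iterative methods.** Global low-rank structure allows solvers that ignore a few outlying singular values; see [9] and its references. Jambulapati et al. [17] find preconditioners in cones generated by known positive semidefinite matrices, such as graph Laplacians. The set $\mathcal H_k$ is not convex. Matvec lower bounds for unstructured systems appear in [4, 8].

### 1.2 Contributions

**A solver governed by $\kappa_k$.** Theorem 4.3 builds a solver with $k(1+\kappa_k)^\beta N^{o(1)}$ matvecs and $Nk^2(1+\kappa_k)^\beta N^{o(1)}$ further flops. Each halving of the residual then costs $(1+\kappa_k)^\beta N^{o(1)}$ matvecs. Up to $N^{o(1)}$, this is the cost of the natural iteration that is handed the best $H$ in advance. Corollary 4.4 selects $k$ automatically and certifies the result.

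The theorem has no smallness hypothesis. For example, let $H\in\mathcal H_k$ have all singular values at least $2$, and let $Z$ be any dense matrix with $\|Z\|\le1$. Then $A=(H+Z)^{-1}$ has $\kappa_k(A)\le1$, although $A$ may be very ill-conditioned and $Z$ has no structure at all. To our knowledge, no earlier method has a subpolynomial matvec bound for this class, even for $k=1$.

**Optimality.** Theorem 5.1 shows that the product $k\kappa_k^\beta$ is necessary, up to a logarithm, along the whole trade-off between the two parameters.

**A good preconditioner is not enough.** One might hope to replace (1.1) by the condition number of $A$ after the best hierarchical preconditioner. Theorem 5.2 shows that this is impossible under strong admissibility, even when the preconditioner is sparse and almost exact.

**Methods.** In place of elimination, we grow a left and a right *partial inverse* together, and each one cleans the samples from which the other is learned. An adaptive test matrix turns independent local fits into a global spectral-norm bound.

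Several ingredients are borrowed. Block nullification is from [19], and smoothing of test vectors is familiar from bootstrap multigrid [3]. The trace-power potential in Section 4.1 follows work on robust estimation [10, 18]. The balance between recursion depth and work per level is as in [6]. The proof of Theorem 5.1 adapts the argument of [4].

### 1.3 Organization and Notation

Section 2 collects definitions and two standard tools. Section 3 develops the partial-inverse framework. Section 4 gives the local fitting procedure and the complete algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** Matrices are real and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $\sigma_j(M)$ for the $j$th largest singular value. All projectors are orthogonal. Flop counts exclude matvecs and assign the usual cost to dense singular value decompositions.

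## 2 Background

### 2.1 Cluster Tree and Matrix Structure

**Definition 2.1 (Cluster tree).** A cluster tree has levels $0,\dots,L$, where $1\le L=O(\log N)$ and level $0$ is the root. On each level, the nodes $i$ carry nonempty sets $\mathcal I_i$ that partition $\{1,\dots,N\}$. Each set above level $L$ is the union of the sets of at most $b$ children. Each set on level $L$ has at most $b$ elements.

Every level carries a symmetric and reflexive neighbor relation $\sim$, with at most $\nu$ neighbors per node. The *far field* $\mathcal F_i$ is the union of the sets $\mathcal I_j$ on the same level with $j\not\sim i$. We treat $b$ and $\nu$ as constants.

**Definition 2.2.** The set $\mathcal H_k$ consists of the matrices $H$ such that $H(\mathcal I_i,\mathcal F_i)$ and $H(\mathcal F_i,\mathcal I_i)$ have rank at most $k$ for every node $i$.

The case $\nu=1$ is the HSS format. Dyadic boxes in $\mathbb R^d$, with touching boxes as neighbors, give the strongly admissible $\mathcal H^2$ format. The set $\mathcal H_k$ is closed, is invariant under transposition, and contains every matrix of rank at most $k$.

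### 2.2 Gaussian Embeddings and Polynomial Filters

A *test block* is an $N\times p$ matrix $\Omega$ with independent $\mathcal N(0,1/p)$ entries. It *embeds* a space $\mathcal V$ of row vectors if
$$
\tfrac12\|v\|\le\|v\Omega\|\le\tfrac32\|v\|\qquad\text{for all }v\in\mathcal V.
$$

**Lemma 2.3** ([7, Theorem II.13])**.** *A test block embeds any fixed space of dimension at most $p/16$ with probability at least $1-2e^{-p/32}$.*

**Lemma 2.4.** *Let $\|A\|\le1$ and $0<\theta\le1$. There is an operator $F$ with $\|A(I-FA)\|\le\theta$ such that $F$ and $F^\top$ can be applied with $O(\theta^{-\beta})$ matvecs.*

*Proof.* For odd $d$, let $u(x)=\pm\cos(d\arccos x)/(dx)$, with the sign chosen so that $u(0)=1$. This is an even polynomial with $|xu(x)|\le1/d$ on $[-1,1]$.

In general, write $u(x)=1-x^2r(x^2)$, and take $F=r(A^\top A)A^\top$ with $d\ge1/\theta$. For SPD $A$, write $u(\sqrt\lambda)^2=1-\lambda r(\lambda)$, and take $F=r(A)$ with $d\ge\theta^{-1/2}$. ∎

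If $H$ were known and $\|A^{-1}-H\|\le\eta$ with $\eta\ge1$, the identity
$$
(I-HA)(I-FA)=(A^{-1}-H)\,A(I-FA)
$$
would give an iteration that halves the error with $O(\eta^\beta)$ matvecs. This is our benchmark.

## 3 The Partial-Inverse Framework

In this section and the next, we write $G=A^{-1}$ and assume
$$
\|A\|\le1,\qquad \|G\|\le\kappa,\qquad \|G-H\|\le\eta\ \text{ for some }H\in\mathcal H_k, \tag{3.1}
$$
where $\kappa\ge16$, $\eta\ge1$ and $k\ge1$. The matrix $H$ appears only in the analysis.

**Definition 3.1.** A *partial inverse with tolerance $\varepsilon$* is a tuple $(P,Q,S,T)$, where $P$ and $Q$ are projectors, $S=S(I-Q)$, $T=(I-P)T$, and
$$
\|I-Q-AS\|\le\varepsilon,\qquad \|I-P-TA\|\le\varepsilon .
$$

The projectors mark the directions that remain unresolved. We start from $P=Q=I$ and $S=T=0$, and we finish with $P=Q=0$. The operators $S$ and $T$ are stored as procedures that may call $A$ and $A^\top$.

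The tuple $(Q,P,T^\top,S^\top)$ is a partial inverse of $A^\top$, and $A^\top$ also satisfies (3.1). It therefore suffices to explain how to improve $(P,T)$ using $(Q,S)$.

We visit the positive levels among $L,L-h,L-2h,\dots$, and then the root. The stride $h\ge1$ is chosen later. There are $\Lambda=\lceil L/h\rceil+1$ visits.

At the start of a visit, $P$ and $Q$ are block diagonal with respect to the current level. Their blocks $P_i$ and $Q_i$, viewed as $N\times N$ projectors, have rank at most
$$
m=2kb^h .
$$
This holds at the leaves. It persists because each visit will leave blocks of rank at most $2k$. We write $\bar Q_i=\sum_{j\sim i}Q_j$.

### 3.1 Smoothing the Samples

Any vector $w$ gives a sample $G(Aw)=w$, but we cannot choose its input $Aw$. The next lemma uses $S$ to force that input almost entirely into the range of $Q$. Set $t=\lceil\log_2\kappa\rceil$, take $F$ from Lemma 2.4, and define
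$$
K=(I-SA)^t(I-FA). \tag{3.2}
$$
Then $K=I-BA$, where $Bf$ is computed by starting from $x=Ff$ and repeating $x\leftarrow x+S(f-Ax)$ a total of $t$ times.

**Lemma 3.2.** *If the tolerance is at most $1/2$, then $\|K-HQAK\|\le3\eta\theta$.*

*Proof.* Let $E=I-Q-AS$, so that $\|E\|\le1/2$ and $EQ=0$. Induction on $t$ gives
$$
(I-AS)^t=(Q+E)^t=Q\,(I+E+\dots+E^{t-1})+E^t .
$$
Since $AK=(I-AS)^tA(I-FA)$, it follows that
$$
\|QAK\|\le2\theta,\qquad \|(I-Q)AK\|\le2^{-t}\theta\le\theta/\kappa .
$$
Finally, $K=GAK$, so
$$
K-HQAK=(G-H)\,QAK+G\,(I-Q)AK .
$$
The right-hand side has norm at most $2\eta\theta+\theta\le3\eta\theta$. ∎

The condition number enters only through the number $t$ of smoothing steps.

### 3.2 Local Relations

**Definition 3.3.** A *local relation of defect $r$* at node $i$ is a pair $(\Pi_i,D_i)$ such that

- $\Pi_i$ is a projector with range inside that of $P_i$, and $\operatorname{rank}(P_i-\Pi_i)\le r$;
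- $D_i=\Pi_iD_i\bar Q_i$.

Its *residual* is $R_i=(\Pi_i-D_iA)K$.

A relation predicts all but $r$ unresolved output directions at node $i$ from the unresolved inputs near $i$. Residuals at distinct nodes have orthogonal ranges. Hence, for any set $\mathcal B$ of nodes on the current level,
$$
\Big\|\sum_{i\in\mathcal B}R_i\Big\|^2=\Big\|\sum_{i\in\mathcal B}R_i^\top R_i\Big\|. \tag{3.3}
$$

**Lemma 3.4.** *If the tolerance is at most $1/2$, there are local relations $(\Pi_i^\circ,D_i^\circ)$ of defect $k$ whose residuals satisfy $\|\sum_iR_i^\circ\|\le3\eta\theta$. At the root, the defect is $0$.*

*Proof.* The matrix $P_iH(Q-\bar Q_i)$ is a compression of $H(\mathcal I_i,\mathcal F_i)$. It therefore has rank at most $k$, and it vanishes at the root. Let $P_i-\Pi_i^\circ$ project onto its range, and put $D_i^\circ=\Pi_i^\circ H\bar Q_i$.

Then $D_i^\circ=\Pi_i^\circ HQ$, so $R_i^\circ=\Pi_i^\circ(K-HQAK)$. Since $\sum_i\Pi_i^\circ$ is a projector, the bound follows from Lemma 3.2. ∎

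### 3.3 Enlarging the Partial Inverse

Given a local relation at every node of the level, put $\Pi=\sum_i\Pi_i$ and $D=\sum_iD_i$. Define
$$
P_{\rm new}=P-\Pi,\qquad T_{\rm new}=T+D+(\Pi-DA)B. \tag{3.4}
$$

**Lemma 3.5.** *We have $T_{\rm new}=(I-P_{\rm new})T_{\rm new}$ and*
$$
I-P_{\rm new}-T_{\rm new}A=(I-P-TA)+\sum_iR_i .
$$

*Proof.* The first claim follows from $D=\Pi D$ and $I-P_{\rm new}=(I-P)+\Pi$. For the second, use
$$
\sum_iR_i=(\Pi-DA)(I-BA)=\Pi-\big[D+(\Pi-DA)B\big]A. \qquad∎
$$

Errors from different levels therefore add. No pivot block is inverted, and no factor amplifies an earlier error.

## 4 Fitting Local Relations in the Spectral Norm

It remains to find relations almost as good as those of Lemma 3.4. Fitting each node separately to ordinary Gaussian samples is not enough. The residuals of $n$ nodes may align, which loses a factor $\sqrt n$ in (3.3). We instead build a test matrix that exposes every such alignment.

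### 4.1 Building the Test Matrix

Let $C_i$ be the matrix obtained by stacking $P_iK$ and $\bar Q_iAK$, written in orthonormal bases of the ranges of $P_i$ and $\bar Q_i$. It has $N$ columns and at most $s=(\nu+1)m$ rows. Every residual at node $i$ has the form $R_i=L_iC_i$ for some matrix $L_i$. Put
$$
q=\lceil\log_2N\rceil,\qquad J=1+\lceil(2q+1)\ln(2q)\rceil .
$$

**Algorithm 4.1** (TestMatrix). The input is a set $\mathcal A$ of $n$ nodes. Set $\Psi_0=I$ and $M_{i,0}=0$. For $j=1,\dots,J$:

1. Draw a fresh test block $\Omega_j$, and set $W_j=\Psi_{j-1}^q\Omega_j/\|\Psi_{j-1}^q\Omega_j\|_{\mathrm F}$.
2. For $i\in\mathcal A$, set $M_{i,j}=M_{i,j-1}+C_iW_jW_j^\top C_i^\top$.
3. Define the operator $\Psi_j=\sum_{i\in\mathcal A}C_i^\top M_{i,j}^+C_i$.

Return $W=[\,W_1\ \cdots\ W_J\,]$.

The operators $\Psi_j$ are applied but never formed. If all $C_i$ with $i\in\mathcal A$ vanish, then so do all their residuals, and we return $W=0$. In every case, $\|W\|_{\mathrm F}^2\le J$.

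Call a run *good* if each $\Omega_j$ embeds each row of $\Psi_{j-1}^q$ and the row space of each $C_i\Psi_{j-1}^q$ with $i\in\mathcal A$.

**Lemma 4.1.** *After a good run, for every $\mathcal B\subseteq\mathcal A$ and every choice of local relations,*
$$
\Big\|\sum_{i\in\mathcal B}R_i\Big\|^2\le18\,ns\,\max_{i\in\mathcal B}\|R_iW\|^2 .
$$

*Proof.* **Step 1: one round.** Assume that some $C_i$ is nonzero. The embeddings give
$$
C_iW_jW_j^\top C_i^\top\succeq\frac{C_i\Psi_{j-1}^{2q}C_i^\top}{9\operatorname{tr}\Psi_{j-1}^{2q}}. \tag{4.1}
$$
The left-hand side is at most $M_{i,j}$, and $\operatorname{tr}(M_{i,j}^+M_{i,j})\le s$. With $a=9ns$, we obtain
$$
\operatorname{tr}\big(\Psi_{j-1}^{2q}\Psi_j\big)=\sum_{i\in\mathcal A}\operatorname{tr}\big(M_{i,j}^+C_i\Psi_{j-1}^{2q}C_i^\top\big)\le a\operatorname{tr}\Psi_{j-1}^{2q}. \tag{4.2}
$$
For $j=1$, this says $\operatorname{tr}\Psi_1\le aN$.

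Also for $j=1$, (4.1) shows that $M_{i,1}$ has the same range as $C_i$. The matrices $M_{i,j}$ increase with $j$ and keep this range. Hence $\Psi_j\preceq\Psi_{j-1}$ for $j\ge2$.

**Step 2: the potential.** Let $j\ge2$, and let $(\lambda_l,v_l)$ be orthonormal eigenpairs of $\Psi_j$. Jensen's inequality gives
$$
v_l^\top\Psi_{j-1}^{2q}v_l\ge(v_l^\top\Psi_{j-1}v_l)^{2q}\ge\lambda_l^{2q}.
$$
Multiplying by $\lambda_l$ and summing yields $\operatorname{tr}\Psi_j^{2q+1}\le\operatorname{tr}(\Psi_{j-1}^{2q}\Psi_j)$.

Define $\phi_j=N^{-1}\operatorname{tr}(\Psi_j/a)^{2q+1}$. By (4.2) and the power-mean inequality,
$$
\phi_j\le N^{-1}\operatorname{tr}(\Psi_{j-1}/a)^{2q}\le\phi_{j-1}^{\,2q/(2q+1)} .
$$
Since $\phi_1\le N^{2q}$, the choice of $J$ gives $\phi_J\le N$. Therefore
$$
\|\Psi_J\|\le aN^{2/(2q+1)}\le2a .
$$

**Step 3: the residuals.** Write $M_i=M_{i,J}=C_iWW^\top C_i^\top$. Because $M_i$ and $C_i$ have the same range,
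$$
R_i=\big(L_iM_i^{1/2}\big)\,(M_i^+)^{1/2}C_i,\qquad \|L_iM_i^{1/2}\|=\|R_iW\| .
$$
Thus $R_i^\top R_i\preceq\|R_iW\|^2\,C_i^\top M_i^+C_i$. Summing over $\mathcal B$ and using (3.3) proves the lemma. ∎

### 4.2 Block Nullification and Node Selection

Given $W$, form for each $i\in\mathcal A$ the local samples and the nullspace projector
$$
X_i=\bar Q_iAKW,\qquad Y_i=P_iKW,\qquad Z_i=I-X_i^+X_i .
$$
Let $P_i-\Pi_i$ project onto the leading $2k$ left singular vectors of $Y_iZ_i$, or onto its range if its rank is smaller. Set $D_i=\Pi_iY_iX_i^+$. This is a local relation of defect $2k$, and $R_iW=\Pi_iY_iZ_i$. Its error on the samples is therefore
$$
e_i:=\|R_iW\|=\sigma_{2k+1}(Y_iZ_i). \tag{4.3}
$$

**Algorithm 4.2** (FitLevel). At a level other than the root, start with all nodes in $\mathcal A$ and repeat until $\mathcal A$ is empty:

1. Run Algorithm 4.1 on $\mathcal A$, and compute the relations above.
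2. Accept the relations of the $\lceil|\mathcal A|/2\rceil$ nodes with the smallest $e_i$, and remove these nodes from $\mathcal A$.

At the root, draw one test block $\Omega$, and set $\Pi=P$ and $D=(PK\Omega)(QAK\Omega)^+$. Call this run good if $\Omega$ embeds the row space of the root's matrix $C_i$.

**Proposition 4.2.** *Suppose that the tolerance is at most $1/2$ and that all runs are good. Then the accepted relations satisfy*
$$
\Big\|\sum_iR_i\Big\|\le3\gamma\eta\theta,\qquad \gamma=6\sqrt{(q+1)Js/k}.
$$

*Proof.* Put $\rho=3\eta\theta$, and consider one pass with $n=|\mathcal A|$. Since $X_iZ_i=0$, the relations of Lemma 3.4 satisfy
$$
R_i^\circ WZ_i=\Pi_i^\circ Y_iZ_i .
$$
This matrix differs from $Y_iZ_i$ by a matrix of rank at most $k$. By (4.3) and Weyl's inequality,
$$
e_i^2\le\sigma_{k+1}(R_i^\circ WZ_i)^2\le\|R_i^\circ W\|_{\mathrm F}^2/k .
$$
The residuals $R_i^\circ$ have orthogonal ranges, so
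$$
\sum_{i\in\mathcal A}e_i^2\le\rho^2\|W\|_{\mathrm F}^2/k\le\rho^2J/k .
$$
Every node accepted in this pass thus has $e_i^2\le2\rho^2J/(kn)$. By Lemma 4.1, the sum of their residuals has squared norm at most $36\rho^2Js/k$. There are at most $q+1$ passes, and (3.3) lets us add these bounds.

At the root, let $Z$ project onto the nullspace of $QAK\Omega$. Then $R\Omega=PK\Omega Z=R^\circ\Omega Z$. The rows of $R$ and $R^\circ$ lie in the embedded space, so
$$
\|R\|\le2\|R\Omega\|\le2\|R^\circ\Omega\|\le3\rho\le\gamma\rho. \qquad∎
$$

The ratio $s/k=2(\nu+1)b^h$ does not depend on $k$. This is why we allow defect $2k$.

### 4.3 Complete Algorithm and Complexity

**Algorithm 4.3** (BuildSolver). Given $k,\eta,\kappa$ and a failure probability $\delta$, set
$$
h=\big\lceil\sqrt{L\ln(t+1)}\big\rceil,\qquad \theta=\frac1{6\Lambda\gamma\eta},\qquad p=\Big\lceil16s+32\ln\frac{8\Lambda(q+1)JN}{\delta}\Big\rceil .
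$$
Start from $(P,Q,S,T)=(I,I,0,0)$. At each of the $\Lambda$ visited levels:

1. Define $K$ by (3.2), run Algorithm 4.2, and define $(P_{\rm new},T_{\rm new})$ by (3.4).
2. Do the same for $A^\top$ and the old tuple $(Q,P,T^\top,S^\top)$. This yields $(Q_{\rm new},S_{\rm new}^\top)$.
3. Replace the old tuple by the new one.

Return $S$ and $T$.

For a constant $C$ that depends only on the constants in Definition 2.1, let
$$
\Gamma=(\ln\kappa)^2\exp\!\big(C\sqrt{\ln N\,\ln\ln\kappa}\,\big).
$$
If $\ln\kappa=N^{o(1)}$, then $\Gamma=N^{o(1)}$.

**Theorem 4.3.** *Assume (3.1). With probability at least $1-\delta$, Algorithm 4.3 returns linear operators with*
$$
\|I-AS\|\le\tfrac12,\qquad\|I-TA\|\le\tfrac12 .
$$

*(a) The construction uses $O(k\eta^\beta\Gamma\ln(2/\delta))$ matvecs and $O(Nk^2\eta^\beta\Gamma\ln(2/\delta))$ flops.*

*(b) The operators occupy $O(Nk\Gamma)$ storage. Applying either one takes $O(\eta^\beta\Gamma)$ matvecs and $O(Nk\eta^\beta\Gamma)$ flops.*

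*In particular, for every $f$, the iteration $x\leftarrow x+S(f-Ax)$ started at zero reaches $\|f-Ax\|\le\epsilon\|f\|$ in $\lceil\log_2(1/\epsilon)\rceil$ steps.*

*Proof.* **Correctness.** The algorithm needs at most $4\Lambda(q+1)JN$ embeddings. Each concerns a space of dimension at most $s$ that is determined before the corresponding test block is drawn. By Lemma 2.3, all runs are good with probability at least $1-\delta$.

On this event, we claim that the tolerance after $j$ visits is at most $j/(2\Lambda)$. It is zero initially. While it is at most $1/2$, Proposition 4.2 and Lemma 3.5 show that a visit increases it by at most $3\gamma\eta\theta=1/(2\Lambda)$. Each visit leaves blocks of rank at most $2k$, as Section 3 requires. After the root, $P=Q=0$, which proves the two norm bounds.

**Cost of one application.** On each visited level, we store orthonormal bases for the blocks of $P$ and $Q$, together with the coefficients of the relations in these bases. The blocks have disjoint supports, and the matrices $C_i$ have at most $(\nu+1)N$ rows in total. Hence each level needs $O(Nm)$ storage, and $\Pi$ and $D$ can be applied in $O(Nm)$ flops.

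Call one matvec together with $O(Nm)$ flops a *unit*. Let $c_j$ bound the number of units needed to apply $S$, $T$ or their transposes after $j$ visits. Transposes are applied by running the same procedures in reverse. Applying $B$ takes $t$ applications of $S$ and $O(t+\theta^{-\beta})$ further units. By (3.4), we may take
$$
c_0=0,\qquad c_{j+1}=(t+1)c_j+O(t+\theta^{-\beta}).
$$
Thus $c_\Lambda=O(\theta^{-\beta}(t+1)^\Lambda)$. The same bound covers $K$ and $K^\top$ at every level.

**Cost of the construction.** Applying $\Psi_j$ to a vector takes one application each of $K$, $A$, $A^\top$ and $K^\top$, and $O(Nm)$ flops. One round of Algorithm 4.1 therefore takes $O(qp\,c_\Lambda)$ units. The local dense work is $O(Nmp)$ flops per round, including the fits of Section 4.2, and is covered by this count.

There are $O(\Lambda qJ)$ rounds, so the total is $O(\Lambda q^2Jp\,c_\Lambda)$ units. Now
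$$
m=2kb^h,\qquad p=O\big(kb^h+\ln(N/\delta)\big),\qquad \theta^{-1}=O\big(\eta\Lambda\sqrt{qJb^h}\big).
$$
Since $\Lambda\le L/h+2$, the choice of $h$ gives
$$
b^{O(h)}(t+1)^\Lambda\le(t+1)^2\exp\!\big(O(\sqrt{L\ln(t+1)})\big).
$$
Powers of $\ln N$ are absorbed into the exponential. This proves (a) and (b). ∎

The cost bounds hold whether or not the algorithm succeeds, so $k$ and $\eta$ can be found by search.

**Corollary 4.4 (Unknown rank and error).** *Suppose only that $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Let $\eta_k$ be the distance from $A^{-1}$ to $\mathcal H_k$, and let*
$$
\mu=\min_{k\ge1}\ k\max\{1,\eta_k\}^\beta .
$$
*With probability at least $1-\delta$, and after enlarging $C$, one can construct $S$ with $\|I-AS\|\le1/2$ from $O(\mu\Gamma\ln(2/\delta))$ matvecs, without knowing $\mu$. Applying $S$ takes $O(\mu\Gamma)$ matvecs.*

*Proof.* For $j=0,1,\dots$, run Algorithm 4.3 with each pair $k=2^l$, $\eta^\beta=2^{j-l}$, where $0\le l\le j$. Some pair with $2^j\le4\mu$ satisfies (3.1). Since $\mu\le N$, it occurs within $O(\ln^2N)$ runs. Divide the failure probability among these runs and their tests.

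After each run, draw a test block with $O(\ln(N/\delta))$ columns, and put $r=\lceil\log_2(8\sqrt N)\rceil$. Accept if $\|(I-AS)^r\Omega\|_{\mathrm F}\le1/4$.

By Lemma 2.3, we may assume that $\Omega$ embeds each coordinate vector and a leading right singular vector of $(I-AS)^r$. A successful run is then accepted, because $\|\Omega\|_{\mathrm F}\le\frac32\sqrt N$. Conversely, acceptance implies $\|(I-AS)^r\|\le1/2$. Return the operator that performs $r$ steps of the iteration in Theorem 4.3. ∎

**Remark 4.5.** Consider a quasi-uniform finite element discretization of a coercive scalar second-order operator with bounded coefficients, in dimension $d\in\{2,3\}$. Each admissible block of the inverse has an approximation of rank $O(j^{d+1})$ with error $O(N2^{-j})$ [13, Theorem 2.4]. A far field meets $O(\log N)$ such blocks, so $\kappa_k\le1$ for some $k=O(\log^{d+2}N)$.

The inverse of a Schur complement is a principal submatrix of this inverse and inherits the bound. For a planar separator in three dimensions, Theorem 4.3 thus needs $N^{o(1)}$ matvecs. The weakly admissible construction of [11] uses on the order of $\sqrt N$.

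## 5 Lower Bounds

We say that a randomized algorithm *solves* a class of matrices if, for every $A$ in the class and every $f$, it returns $x$ with $\|f-Ax\|\le\|f\|/2$ with probability at least $2/3$. Its matvecs may be adaptive, and its other computation is unrestricted.

### 5.1 Optimality of the Trade-Off

**Theorem 5.1.** *There are constants $c,C_0>0$ with the following property. Let $N$ be sufficiently large, let $2\le k\le N-2$, and put $\eta=(C_0N/k)^{1/\beta}$. Consider the matrices, SPD if $\beta=1/2$, such that $\|A\|\le1$, $\|A^{-1}\|\le N^4$, and $A^{-1}$ is within $\eta$ of a matrix of rank $k$. Solving this class requires at least*
$$
cN/\ln N=\Omega\big(k\eta^\beta/\ln N\big)
$$
*matvecs.*

The proof uses three facts about an $N\times N$ standard Gaussian matrix $X$.

- With probability tending to one, $\|X\|\le3\sqrt N$ [7].
- For fixed $\xi>0$, the probability that $\sigma_N(X)\le\xi/\sqrt N$ tends to $1-e^{-\xi-\xi^2/2}$ [12].
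- The matrix $X'$ of its first $N-k$ columns satisfies $\mathbb E\|X'^+\|\le e\sqrt N/k$ [16, Proposition 10.2].

*Proof.* **Step 1: the instance.** Take $A=X/(3\sqrt N)$ if $\beta=1$, and $A=XX^\top/(9N)$ if $\beta=1/2$. Interlacing gives $\sigma_{k+1}(X^{-1})\le\|X'^+\|$. By the three facts and Markov's inequality, $A$ belongs to the class except with probability $2\cdot10^{-5}$, provided that $C_0$ and $N$ are large.

Suppose an algorithm solves the class with fewer than $cN/\ln N$ matvecs. Let $\omega$ be an independent standard Gaussian vector. Apply the algorithm $O(\ln N)$ times in iterative refinement for $Ax=\omega$, discarding any step that fails to halve the residual. For $A$ in the class, this reaches relative residual $N^{-10}$ with probability tending to one.

From the result we can estimate $\zeta=\|X^{-1}\omega\|$. In the SPD case, we use $\zeta^2=\omega^\top A^{-1}\omega/(9N)$. If $c$ is small, we obtain an estimate $\hat\zeta$ from $\lfloor N/2\rfloor$ products with $X$ or $X^\top$, and $|\hat\zeta-\zeta|\le1$ except with probability $10^{-4}$.

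**Step 2: what remains unknown.** Fix $\omega$ and the algorithm's random choices. After a query $Xv$, choose orthonormal bases that begin with the directions of $v$ and $Xv$. In these bases,
$$
X=\begin{bmatrix}*&*\\0&X_1\end{bmatrix}.
$$
Reveal the first row as well. The block $X_1$ is standard Gaussian and independent of everything revealed. Its inverse is a block of $X^{-1}$, and each later query can be answered by one query to $X_1$ or $X_1^\top$. A query to $X^\top$ is handled symmetrically.

By induction, there is a standard Gaussian matrix $\tilde X$ of order $\lceil N/2\rceil$, independent of $\hat\zeta$, with $\sigma_{\min}(X)\le\sigma_{\min}(\tilde X)$.

**Step 3: a contradiction.** Let $\xi=10^{-3}$, and define the events
$$
\mathcal E=\{\hat\zeta\le21\sqrt N\},\qquad \mathcal D=\{\sigma_{\min}(X)\le\xi/\sqrt N\}.
$$
By rotational invariance, $\zeta$ is distributed as $\|\omega\|/|g|$, with $g$ an independent standard normal variable. Hence $\Pr(\mathcal E)\ge0.8$ for large $N$. Step 2 and the second fact give
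$$
\Pr(\mathcal E\cap\mathcal D)\ge0.8\cdot\xi/2=4\cdot10^{-4}.
$$

On $\mathcal D$, however, $\zeta\ge|g'|\sqrt N/\xi$. Here $g'$ is the component of $\omega$ along the last left singular vector of $X$, so it is standard normal and independent of $X$. Since $\Pr(\mathcal D)\le2\xi$,
$$
\Pr(\mathcal E\cap\mathcal D)\le10^{-4}+2\xi\,\Pr(|g'|\le22\xi)\le10^{-4}+44\xi^2<4\cdot10^{-4}.
$$
This is a contradiction. ∎

Matrices of rank $k$ lie in $\mathcal H_k$ for every tree. Thus the matvec count in Theorem 4.3(a) is optimal up to the factor $N^{o(1)}$, for both values of $\beta$.

### 5.2 A Good Preconditioner Is Not Enough

Let $n$ be a power of two, and place two unknowns at each point of an $n\times n$ grid, so that $N=2n^2$. A *nearest-neighbor* matrix couples only unknowns at equal or adjacent grid points. It belongs to $\mathcal H_0$ for the strongly admissible quadtree.

**Theorem 5.2.** *For every $c_1>0$ there is $c_2>0$ with the following property. Consider the SPD matrices with $\|A\|\le1$ and $\|A^{-1}\|\le N^{c_2}$ for which some nearest-neighbor matrix $H$ satisfies*
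$$
(1-N^{-c_1})A^{-1}\preceq H\preceq(1+N^{-c_1})A^{-1}.
$$
*Solving this class requires $\Omega(\sqrt N/\ln N)$ matvecs.*

*Proof.* We embed an arbitrary $n\times n$ SPD matrix $A_0$ with $\|A_0\|\le1$ and $\|A_0^{-1}\|\le n^4$.

**Step 1: wires.** Label the unknowns $(x,y,1)$ and $(x,y,2)$. *Wire* $j$ consists of the path $\{(j,y,1)\}_y$, the path $\{(x,j,2)\}_x$, and an edge joining $(j,j,1)$ to $(j,j,2)$. The $n$ wires are disjoint trees with $2n$ vertices each.

Let $\mathcal L$ be the graph Laplacian of their union. Let $U\in\mathbb R^{N\times n}$ hold the normalized indicator vectors of the wires, which span the kernel of $\mathcal L$. We have $\|\mathcal L\|\le6$ and $\|\mathcal L^+\|\le(2n)^2$.

With $w=12n^6N^{c_1}$, define
$$
A=UA_0U^\top+w^{-2}\mathcal L^+,\qquad\text{so that}\qquad A^{-1}=UA_0^{-1}U^\top+w^2\mathcal L .
$$
Then $\|A\|\le1$, and $\|A^{-1}\|\le6w^2$ is polynomial in $N$.

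**Step 2: the preconditioner.** Let $V$ be the symmetric matrix that couples $(x,y,1)$ to $(x,y,2)$ with weight $n(A_0^{-1})_{xy}$ and has no other entries. Wires $j$ and $l$ meet at the grid points $(j,l)$ and $(l,j)$, so $U^\top VU=A_0^{-1}$.

The matrix $H=V+w^2\mathcal L$ is nearest-neighbor. The difference $\Delta=H-A^{-1}=V-UA_0^{-1}U^\top$ satisfies
$$
U^\top\Delta U=0,\qquad \|\Delta\|\le2n^5 .
$$
Now $A^{1/2}=UA_0^{1/2}U^\top+w^{-1}(\mathcal L^+)^{1/2}$, and the two terms have norms at most $1$ and $2n/w\le1$. Expanding $A^{1/2}\Delta A^{1/2}$ gives four products, one of which vanishes. Hence
$$
\|A^{1/2}\Delta A^{1/2}\|\le3\cdot\frac{2n}{w}\cdot2n^5=N^{-c_1},
$$
and $A$ belongs to the class.

**Step 3: the reduction.** One matvec with $A$ costs one matvec with $A_0$. Moreover,
$$
\|f-A_0U^\top x\|=\|U^\top(Uf-Ax)\|\le\|Uf-Ax\| .
$$
An algorithm for the class therefore solves every such $A_0$. By Theorem 5.1, it needs $\Omega(n/\ln n)$ matvecs. ∎

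The preconditioner $H$ exists and is sparse, but the matvecs do not reveal it. Thus the distance in (1.1) cannot be replaced by spectral equivalence. The example also shows that the results of [17] for Laplacian preconditioners do not extend to general sparse SPD preconditioners.

## 6 Conclusions

For matrices accessed through matvecs, the hierarchical condition number can replace the usual one in the cost of solving a linear system. The rank enters linearly in the setup cost, and $\kappa_k$ enters with the exponent of the corresponding Krylov method. Both dependences are optimal up to $N^{o(1)}$. The residual is controlled directly, with no dependence on pivot conditioning. In contrast, the existence of a good strongly admissible preconditioner does not guarantee that it can be found.

The result has three limitations. The operators $S$ and $T$ call $A$ when applied, so they are not stand-alone factorizations, and the theorem does not bound the error of the algorithm in [11]. The overhead $\Gamma$ is subpolynomial but large, because each level calls the previous one about $\log_2\kappa$ times; we do not know whether it can be made polylogarithmic. Finally, we have not analyzed rounding errors or tested the method numerically.
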